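# Sharp Integrality Gaps for Discrete Multiuser Multicarrier Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dual methods for multicarrier systems with adaptive modulation round the solution of a linear program. For $K$ users and $N$ subcarriers, Görtzen and Schmeink bounded the resulting loss independently of $N$, provided that a feasible rounding exists. For sum power minimization, such a rounding may not exist. We remove this assumption and determine the worst-case integrality gap over all feasible instances. If the non-zero rates come from a fixed table of at least two integers, the gap is $\Theta(\min\{N,\beta^K\})$ times the largest power value. The base $\beta>1$ is computed explicitly from the table, and the implied constants depend only on the table. If two rates have an irrational ratio, the gap is of order $N$ already for two users. If the rates are integers and every user can reach its top rate on every subcarrier, a loss linear in $K$ is attained in polynomial time. For max-min fairness, we determine the exact worst-case gap for every pattern of individual and shared budgets. With one power budget per user, it is $2-1/K$ times the largest rate.**

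***Index Terms*—Resource allocation, adaptive modulation, OFDMA, integrality gap, iterative rounding, generalized flows.**

## I. Introduction

Lagrangian dual methods are a standard tool for allocating subcarriers, rates and power in multiuser systems [2]. Görtzen and Schmeink [1] observed that, with finitely many modulation and coding schemes (MCSs), these methods round a linear relaxation. Let $r_{\max}$ and $p_{\max}$ be the largest rate and power on a single subcarrier. Their main result [1, Prop. 4] bounds the loss of a feasible rounding by $r_{\max}$ for the sum rate maximization problem (SRMP), by $(K+1)r_{\max}$ for the max-min fairness problem (MMFP), and by $Kp_{\max}$ for the sum power minimization problem (SPMP). They also show that the SPMP need not have a feasible rounding, and they leave its gap open in that case.

For the MMFP, better roundings are known from scheduling. The techniques of [3]–[5] give a loss of $r_{\max}$ under one common budget, and the scheduling counterpart of the problem without budgets has the sharp factor $1-1/K$ [6]. Iterative rounding [7] handles further constraints, often at the price of violating them slightly, as in [8].

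For the SPMP with integer rates of at most $\Delta$, bounds independent of $N$ follow from proximity theorems for integer programs. The Steinitz-lemma approach of [10], extended to block-structured programs in [11], gives $(K\Delta)^{O(K)}p_{\max}$. A second line of work bounds proximity through subdeterminants [9], [12], with sharp results for programs with few rows [13]. The best estimate for large $K$ that we can extract from this literature is $K^{O(1)}\Delta^Kp_{\max}$ for a fixed rate table. It comes from merging identical columns and applying the argument of [9]. Since the subdeterminants can equal $\Delta^K$, bounds that are at least linear in them cannot have a smaller base.

In this paper, we determine the worst-case gap of the SPMP up to a constant factor, for every fixed table of at least two integer rates and for all $K$ and $N$. It is of order $\min\{N,\beta^K\}p_{\max}$, without any polynomial factor. The base satisfies $\beta\le\Delta$, with strict inequality unless the lowest rate is $1$. For example, the tables $\{1,2,4,6\}$, $\{2,3\}$ and $\{99,100\}$ have $\beta=6$, $\sqrt3$ and $10$. The upper bound is an existence result. The lower bound shows that the estimate $Kp_{\max}$ fails exponentially when no feasible rounding is available.

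For the MMFP, we allow any pattern of individual and shared budgets, none of which may be violated, and find the exact worst-case gap. The known factors $1$ and $1-1/K$ are special cases of our formula, and we claim no novelty for them.

Our proofs use several existing ideas: iterative rounding [7], the Beck–Fiala argument [14], Baker's theorem on logarithms [15], the rescaling of generalized flows by node prices [16], and the sparsity of strongly connected digraphs without short cycles [17]. The central new step is Proposition 2. It assigns prices to the users under which a shortest repair of an infeasible rounding nearly conserves value.

Section II defines the problems and the base $\beta$. Section III develops the rounding and repair arguments. Section IV states and proves the gap bounds, and Section V closes with open questions.

## II. Resource Allocation Problems

There are $K$ users, $N$ subcarriers and $M$ MCSs. If user $k$ employs MCS $m$ on subcarrier $n$, it obtains the rate $r_{k,m,n}\ge0$ at the power $p_{k,m,n}\ge0$. An unavailable MCS is given rate zero. A *relaxed allocation* is a non-negative vector $\boldsymbol x$ with

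$$x_{0,n}+\sum_{k=1}^K\sum_{m=1}^M x_{k,m,n}=1,\qquad n=1,\dots,N, \tag{1}$$

where $x_{0,n}$ is the share of subcarrier $n$ that stays idle. The discrete problems ask for *binary* allocations. We write

$$R_k(\boldsymbol x)=\sum_{m,n}r_{k,m,n}x_{k,m,n},\qquad \bar r_k=\max_{m,n}r_{k,m,n},$$

and $t^+=\max\{t,0\}$. Logarithms are natural.

**Definition 1** (Integrality Gap)**.** *The gap of an instance that has a feasible binary allocation is the absolute difference between its optimal values over binary and over relaxed allocations.*

The Lagrangian dual has the same value as the relaxation [1, Sec. III]. Hence the gap is the smallest loss, relative to the dual bound, that any method can achieve. In [1], the same term denotes the loss of a particular rounding.

### A. Max-Min Fairness

The MMFP maximizes $\min_kR_k(\boldsymbol x)$ subject to the budgets

$$\sum_{k,m,n}p^{(l)}_{k,m,n}x_{k,m,n}\le p^{(l)},\qquad l=1,\dots,L, \tag{2}$$

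with non-negative data. A *budget pattern* specifies the set $\mathcal B_k\subseteq\{1,\dots,L\}$ of budgets to which user $k$ is charged, so that $p^{(l)}_{k,m,n}=0$ for $l\notin\mathcal B_k$.

Let $D=\max_k|\mathcal B_k|$. Let $\nu$ be the largest number of users whose sets $\mathcal B_k$ have size $D$ and are pairwise disjoint. The downlink of [1] has $D=\nu=1$. An uplink with one power budget per user has $D=1$ and $\nu=K$. The SRMP is the MMFP in which all users are merged into one.

### B. Sum Power Minimization

Given real demands $r_k\ge0$, the SPMP is

$$\min\ \sum_{k,m,n}p_{k,m,n}x_{k,m,n}\quad\text{s.t.}\quad R_k(\boldsymbol x)\ge r_k,\quad k=1,\dots,K. \tag{3}$$

A *rate table* is a finite set $\mathcal R$ of positive numbers. Let $G_{\mathcal R}(K,N)$ be the supremum of the gap over all instances that have a feasible binary allocation, rates in $\mathcal R\cup\{0\}$, and $p_{\max}\le1$. For other values of $p_{\max}$, the gap scales linearly.

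A table with rational ratios can be scaled to consist of integers. Unless stated otherwise, $\mathcal R$ consists of at least two positive integers. We put

$$\Delta=\max\mathcal R,\qquad \rho=\frac{\max\mathcal R}{\min\mathcal R},\qquad \mathcal Q=\{a/b\mid a,b\in\mathcal R\}.$$

The letters $c$ and $C$ denote positive constants that depend only on $\mathcal R$ and may change from line to line. The exponent of a prime $\tau$ in a rational number $q$ is $\operatorname{ord}_\tau(q)$.

**Definition 2** (Base of a Table)**.** *For an ordering $\tau_1,\dots,\tau_s$ of the primes that divide some element of $\mathcal R$, consider the following linear program in the variables $w_{i,q}\ge0$, where $1\le i\le s+1$ and $q\in\mathcal Q$:*

$$\max\ \sum_{j=1}^s\log\tau_j\sum_{i\le j}\sum_{q}w_{i,q}\operatorname{ord}_{\tau_j}(q) \tag{4}$$

$$\text{s.t.}\quad\sum_{i,q}w_{i,q}=1,\qquad\sum_{i,q}w_{i,q}\operatorname{ord}_{\tau_j}(q)=0,\quad j=1,\dots,s. \tag{5}$$

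*Let $\log\theta$ be the largest optimal value over all orderings. The base of $\mathcal R$ is $\beta=\max\{\rho,\theta\}$.*

The number $\rho$ measures how a rate deficit grows along a chain of users. The number $\theta$ measures how many subcarriers a ring of users may have to exchange in order to leave all rates unchanged.

## III. Rounding and Repair

### A. Rounding Under Budgets

**Proposition 1.** *Let $\boldsymbol x$ be a relaxed allocation satisfying (2). By solving at most $K$ linear programs, one obtains a binary allocation $\hat{\boldsymbol x}$ that satisfies (2) and*

$$R_k(\hat{\boldsymbol x})\ge R_k(\boldsymbol x)-\Big(D+1-\frac1\nu\Big)\bar r_k,\qquad k=1,\dots,K.$$

*Proof:* For a non-empty set $U$ of users, let $L(U)=|\bigcup_{k\in U}\mathcal B_k|$ and $i=D|U|-L(U)\ge0$. List the users of $U$ in any order. Those that contribute $D$ new budgets to the union have pairwise disjoint sets of size $D$, so there are at most $\nu$ of them. Every other user adds at least one to $i$. Hence $|U|\le\nu+i\le\nu(1+i)$, and

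$$\frac{|U|+L(U)-1}{|U|}=D+1-\frac{1+i}{|U|}\le D+1-\frac1\nu. \tag{6}$$

Put $t_k=R_k(\boldsymbol x)$. We maintain an allocation satisfying (2) and a set $U$, initially containing all users. Each user in $U$ has rate at least $t_k$. The variables of all other users are binary.

In one step, fix every $x_{k,m,n}$ that is currently binary, and let $N_0$ subcarriers contain the remaining ones. The unknowns are these remaining variables, the idle shares of the $N_0$ subcarriers, and a free variable $z$. Maximize $z$ subject to non-negativity, (1), the $L(U)$ budgets of the users in $U$, and $R_k\ge t_k+z$ for $k\in U$. No other budget involves an unknown. The current allocation is feasible with $z=0$, so an optimal vertex has $z\ge0$. We move to such a vertex.

At a vertex, the columns of $z$ and of the positive allocation unknowns are linearly independent. Thus at most $N_0+|U|+L(U)-1$ allocation unknowns are positive. Each of the $N_0$ subcarriers has at least one of them, and each fractional subcarrier has at least two. Therefore at most $|U|+L(U)-1$ subcarriers are fractional.

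By (6), the fractional variables of some user $k\in U$ sum to at most $D+1-1/\nu$. Transfer them to the idle shares and remove $k$ from $U$. This preserves (2) and the rates of all other users. User $k$ loses at most $(D+1-1/\nu)\bar r_k$ and is never changed again. After $K$ steps, the allocation is binary. ■

### B. Shortest Repairs

Consider an SPMP that has a feasible binary allocation, and let $p^*$ be its optimal relaxed value. Apply Proposition 1 to an optimal relaxed allocation, with the single budget that the sum power is at most $p^*$. This gives a binary $\hat{\boldsymbol x}$ with

$$\sum_{k,m,n}p_{k,m,n}\hat x_{k,m,n}\le p^*,\qquad R_k(\hat{\boldsymbol x})\ge r_k-\bar r_k\ge r_k-\Delta. \tag{7}$$

Let $\boldsymbol y$ be a feasible binary allocation that differs from $\hat{\boldsymbol x}$ on as few subcarriers as possible, and let $F$ be the set of these subcarriers. The gap is at most $|F|\,p_{\max}$.

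On subcarrier $n\in F$, passing from $\hat{\boldsymbol x}$ to $\boldsymbol y$ takes a rate $a_n$ from a user $u_n$ and gives a rate $b_n$ to a user $v_n$. The rate vector changes by

$$\boldsymbol A_n=b_n\boldsymbol e_{v_n}-a_n\boldsymbol e_{u_n}\in\mathbb R^K,$$

where $\boldsymbol e_v$ is a unit vector. If $a_n=0$, we set $u_n=v_n$. The minimality of $F$ has two consequences:

$$\text{no non-empty }F'\subseteq F\text{ satisfies }\sum_{n\in F'}\boldsymbol A_n\le\boldsymbol 0, \tag{8}$$

$$\sum_{n\in F}\boldsymbol A_n\le2\Delta\cdot\boldsymbol 1. \tag{9}$$

For (8), undoing the changes in such an $F'$ would preserve feasibility. In particular, all $b_n$ are positive. For (9), a user $v$ whose rate increases equals $v_n$ for some $n$. Undoing this change harms only $v$, by at most $\Delta$, and must destroy feasibility. Hence $R_v(\boldsymbol y)<r_v+\Delta\le R_v(\hat{\boldsymbol x})+2\Delta$.

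**Proposition 2.** *There are prices $\pi_1,\dots,\pi_K>0$, with sum $S$, that have the following properties.*

1) *If the prices are sorted, the ratio of any two consecutive ones is at most $\rho$.*
2) *$\sum_{n\in F}(-\boldsymbol\pi^T\boldsymbol A_n)^+\le2\Delta S$ and $\sum_{n\in F}|\boldsymbol\pi^T\boldsymbol A_n|\le6\Delta S$.*

*Proof:* For a non-empty set $U$ of users, let $F_U=\{n\in F\mid v_n\in U\}$. We first show that some probability vector $\boldsymbol\sigma$ supported on $U$ satisfies

$$\sum_{n\in F_U}(-\boldsymbol\sigma^T\boldsymbol A_n)^+\le2\Delta. \tag{10}$$

The left side is the maximum of $-\boldsymbol\sigma^T\sum_n h_n\boldsymbol A_n$ over $\boldsymbol h\in[0,1]^{F_U}$. If (10) fails for all $\boldsymbol\sigma$, the minimax theorem gives an $\boldsymbol h$ such that $\sum_nh_n\boldsymbol A_n$ is below $-2\Delta$ in every coordinate of $U$.

We round $\boldsymbol h$ as in [14]. Call a row of the matrix $(\boldsymbol A_n)_{n\in F_U}$ heavy if its absolute values, summed over the columns with fractional $h_n$, exceed $2\Delta$. Each column has absolute sum at most $2\Delta$. So, while fractional coordinates remain, there are fewer heavy rows than fractional coordinates. We can therefore move these coordinates, keeping the value of every heavy row fixed, until one more of them is binary. A row that is no longer heavy changes by at most $2\Delta$ in all later steps together.

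The final binary vector selects a subset of $F_U$ whose sum is negative on $U$. The sum is non-positive outside $U$, because no user outside $U$ gains from $F_U$. This contradicts (8), and (10) follows.

Call $(-\boldsymbol\pi^T\boldsymbol A_n)^+$ the loss of change $n$. Let $\Pi$ be the set of $\boldsymbol\pi\in[0,1]^K$ whose total loss is at most $2\Delta\sum_v\pi_v$. This set is compact, and it contains a non-zero vector by (10) for the set of all users. Choose $\boldsymbol\pi\in\Pi$ with the largest sum.

Suppose that a non-empty proper subset $U$ of the users satisfies $\rho\max_{u\in U}\pi_u<\min_{v\notin U}\pi_v$. Take $\boldsymbol\sigma$ from (10) and put $\boldsymbol\pi'=\boldsymbol\pi+\varepsilon\boldsymbol\sigma$. For small $\varepsilon>0$, this vector lies in $[0,1]^K$ and satisfies the same strict inequality. There are three kinds of changes.

- If $u_n,v_n\notin U$, the loss is unaffected.
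- If $u_n\in U$ and $v_n\notin U$, the new loss is zero, since $\pi'_{u_n}a_n\le\rho\,\pi'_{u_n}b_n<\pi'_{v_n}b_n$.
- If $v_n\in U$, the loss grows by at most $\varepsilon(-\boldsymbol\sigma^T\boldsymbol A_n)^+$.

By (10), the total loss grows by at most $2\Delta\varepsilon$. Hence $\boldsymbol\pi'\in\Pi$, contradicting the choice of $\boldsymbol\pi$. No such $U$ exists, which proves that all prices are positive and that 1) holds.

The first bound in 2) holds because $\boldsymbol\pi\in\Pi$. The second follows from the first, (9), and $|t|=t+2(-t)^+$. ■

### C. Exchange Cycles

**Definition 3** (Exchange Vector)**.** *An exchange vector of length $\ell$ is a vector $(h_1,\dots,h_\ell)$ of positive integers with greatest common divisor one such that $q_i=h_i/h_{i+1}\in\mathcal Q$ for all $i$, where $h_{\ell+1}=h_1$.*

Every sequence $q_1,\dots,q_\ell\in\mathcal Q$ with product one determines exactly one exchange vector.

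**Proposition 3.** *Every exchange vector of length $\ell$ satisfies $\max_ih_i\le\theta^\ell$ and $\sum_ih_i\le C\theta^\ell$. For every $\ell$, some exchange vector has $h_1\ge c\,\theta^\ell$. Moreover, $\sqrt\rho\le\theta<\Delta$.*

*Proof:* We have $h_1/h_{t+1}=q_1\cdots q_t$, and no prime divides all entries. Therefore

$$\operatorname{ord}_\tau(h_1)=\max_{0\le t\le\ell}\operatorname{ord}_\tau(q_1\cdots q_t) \tag{11}$$

for every prime $\tau$. In particular, only the $s$ primes of Definition 2 divide any entry.

Choose a maximizing position in (11) for each of these primes, and order the primes so that the positions satisfy $0=t_0\le t_1\le\dots\le t_s\le t_{s+1}=\ell$. Let $\ell w_{i,q}$ be the number of positions $t$ with $t_{i-1}<t\le t_i$ and $q_t=q$. Then $\boldsymbol w$ satisfies (5), and its value in (4) is $(\log h_1)/\ell$. Thus $h_1\le\theta^\ell$. By rotation, this holds for every entry.

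Conversely, take an optimal ordering and an optimal vertex $\boldsymbol w$. It is rational, with some common denominator $\ell_0$. Let $\ell'=\ell_0\lfloor\ell/\ell_0\rfloor$. Concatenate $s+1$ blocks, where block $i$ contains $\ell'w_{i,q}$ copies of each $q$, and append $\ell-\ell'$ ones. The product is one by (5). Evaluating (11) at the ends of the blocks gives $h_1\ge\theta^{\ell'}\ge c\,\theta^\ell$.

We next bound the sum. For each of the $s$ primes, mark an entry that it does not divide. The marked values have greatest common divisor one. Their positions cut $1,\dots,\ell+1$ into at most $s+1$ intervals with shared endpoints.

Let $h_i$ be the largest entry of one interval, and let $h_j$ be an entry of that interval at distance $d$ from it. Let $\mu$ be the smallest element of $\mathcal Q$ exceeding one. Among the $d$ ratios between the two positions, replace pairs of ones by $\mu$ and $1/\mu$ until at most one is left. Then reorder these ratios so that the entries first rise and then fall.

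This produces a positive rational vector $\boldsymbol h'$ with cyclic ratios in $\mathcal Q$, in which $h_i$, $h_j$ and all marked entries are unchanged. There are at least $(d-1)/2$ rising steps or at least $(d-1)/2$ falling steps, so some entry of $\boldsymbol h'$ is at least $h_j\mu^{(d-1)/2}$. The exchange vector proportional to $\boldsymbol h'$ is an integer multiple of $\boldsymbol h'$, because the marked values have greatest common divisor one. Hence

$$h_j\le\theta^\ell\mu^{-(d-1)/2}.$$

Summing over $d$, both directions and all intervals gives $\sum_jh_j\le C\theta^\ell$.

Finally, $t$ copies of $\rho$ followed by $t$ copies of $1/\rho$ give $h_1\ge\rho^t$, so $\theta\ge\sqrt\rho$. The coefficient of $w_{i,q}$ in (4) is at most the logarithm of the reduced numerator of $q$. This numerator is at most $\Delta$, and it is less than $\Delta$ if $q\le1$. Since (5) implies $\sum w_{i,q}\log q=0$, some $q\le1$ has positive weight. Thus $\theta<\Delta$. ■

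If $1\in\mathcal R$, it follows that $\beta=\rho=\Delta$, and otherwise $\beta<\Delta$. If $\mathcal R=\{a,b\}$ with coprime $a<b$, then (11) shows that the largest possible entry is $b^{\lfloor\ell/2\rfloor}$. In this case,

$$\beta=\max\{b/a,\sqrt b\}.$$

We also need to limit the number of long cycles in a repair. A *circulation* assigns non-negative values to the arcs of a digraph so that inflow equals outflow at every vertex. Cycles are simple and directed, and a loop is a cycle of length one.

**Proposition 4.** *Every circulation on $K$ vertices, with at most one arc per ordered pair, is a non-negative combination of cycles of which at most $3(t+1)^2$ have length $K-t$, for each $t$.*

*Proof:* Repeatedly choose a shortest cycle in the support and subtract its largest possible multiple. Fix $t$, and consider the support at the moment when the first cycle $Z$ of length $\ell=K-t$ is chosen.

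The only arcs between vertices of $Z$ are those of $Z$, since any other would create a shorter cycle. There are at most $t^2$ arcs among the $t$ remaining vertices.

Let $v\notin Z$ have an arc into $Z$. Every arc in the support of a circulation lies on a cycle, so $v$ is reachable from $Z$. A shortest path from $Z$ to $v$ starts at some $u\in Z$ and has at most $t$ arcs. An arc from $v$ to the vertex $d$ steps after $u$ on $Z$, where $1\le d<\ell$, closes a cycle of length at most $t+1+\ell-d$. This forces $d\le t+1$. Hence $v$ has at most $t+2$ arcs into $Z$, and by symmetry at most $t+2$ arcs from $Z$.

In total, at most $3t^2+4t$ arcs lie outside $Z$. A real vector that obeys flow conservation and vanishes on them is a multiple of $Z$. The cycles of the current support therefore span a space of dimension at most $3t^2+4t+1\le3(t+1)^2$. The cycles chosen from this moment on are linearly independent, because each contains an arc that no later one contains. ■

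## IV. Sharp Integrality Gap Bounds

**Proposition 5** (Main Result)**.** *The worst-case gaps are as follows.*

1) *For every budget pattern, the supremum of the gap of the MMFP over all $N$ and all instances with $r_{\max}\le1$ equals*
$$D+1-\frac1\nu.$$
*An allocation within this bound can be computed in polynomial time.*

2) *For every table $\mathcal R$ of at least two positive integers, there are constants $c,C>0$ such that the SPMP satisfies*
$$c\min\{N,\beta^K\}\le G_{\mathcal R}(K,N)\le C\min\{N,\beta^K\}\qquad\text{for all }K,N\ge1.$$

3) *If a table $\mathcal R$ contains two rates with an irrational ratio, then $\lfloor N/2\rfloor\le G_{\mathcal R}(K,N)\le N$ for all $K\ge2$.*

### A. Max-Min Fairness

*Proof of 1):* The upper bound and the algorithm follow by applying Proposition 1 to an optimal relaxed allocation.

For the lower bound, select $\nu$ users with pairwise disjoint sets $\mathcal B_k$ of size $D$, and let $0<\varepsilon<1$. All non-zero rates are one. For each selected user $k$ and each $l\in\mathcal B_k$, create two subcarriers that only $k$ can use. Each consumes one unit of budget $l$ and nothing else, and $p^{(l)}=2-\varepsilon$. Add $\nu-1$ subcarriers that every selected user can use at no cost. Give every other user $2D+1$ private subcarriers at no cost.

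In a binary allocation, some selected user receives no common subcarrier and has rate at most $D$. In the relaxation, all users can reach $D(2-\varepsilon)+(\nu-1)/\nu$. Letting $\varepsilon\to0$ proves the claim. ■

### B. Sum Power Minimization: Upper Bound

We use the following special case of Baker's theorem [15, Th. 3.1]. There is a constant $\kappa>0$, depending only on $\mathcal R$, such that for all $\ell\ge1$ and all integers $z_r$ with $|z_r|\le\ell$,

$$\Lambda=\sum_{r\in\mathcal R}z_r\log r\ne0\quad\Longrightarrow\quad|\Lambda|\ge(\ell+1)^{-\kappa}. \tag{12}$$

*Proof of the upper bounds in 2) and 3):* The gap never exceeds $Np_{\max}$. For 2), it remains to show that the repair of Section III-B satisfies $|F|\le C\beta^K$.

*Step 1: Prices.* Take the prices of Proposition 2 and number the users so that $\pi_1\ge\dots\ge\pi_K$. Put $S'=\sum_v1/\pi_v$. The ratio $\pi_i/\pi_j$ is at most $\rho^{|i-j|}$ and at most $\pi_1/\pi_K$, and hence at most their geometric mean. Since

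$$\sum_{i,j}\rho^{|i-j|/2}\le2\rho^{K/2}\sum_{d\ge1}d\rho^{-d/2},$$

we obtain

$$SS'=\sum_{i,j}\frac{\pi_i}{\pi_j}\le C\rho^{K/2}\sqrt{\frac{\pi_1}{\pi_K}}\le C\rho^K. \tag{13}$$

*Step 2: A flow between users.* Give change $n\in F$ the weight $\pi_{v_n}b_n$. Let $f(u,v)$ be the total weight of the changes with $(u_n,v_n)=(u,v)$. As $b_n\ge1$,

$$|F|\le W(f):=\sum_{u,v}\frac{f(u,v)}{\pi_v}.$$

The functional $W$ is linear, so we may decompose $f$ and bound the parts separately. At user $v$, inflow minus outflow equals

$$\pi_v\Big(\sum_{n\in F}\boldsymbol A_n\Big)_v-\sum_{n:\,u_n=v}\boldsymbol\pi^T\boldsymbol A_n.$$

By (9) and Proposition 2, the positive parts of these numbers sum to at most $4\Delta S$. By ordinary flow decomposition, $f$ is the sum of a circulation and of flows on simple paths with total value at most $4\Delta S$. A simple path of unit value contributes at most $S'$ to $W$. By (13), all paths together contribute at most $C\rho^K$.

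Decompose the circulation by Proposition 4 into cycles $Z$ with values $f_Z$. The contribution of $Z$ to $W$ is

$$f_Z\sum_{v\in Z}\frac1{\pi_v}\le f_ZS'. \tag{14}$$

*Step 3: Mismatch of a cycle.* There are at most $T=|\mathcal R|(|\mathcal R|+1)$ possible rate pairs $(a_n,b_n)$. For each arc with $f(u,v)>0$, select a pair $(a,b)$ whose changes on this arc have total weight at least $f(u,v)/T$, and put

$$\xi(u,v)=\frac{\pi_ua}{\pi_vb}.$$

For each of these changes, $|\boldsymbol\pi^T\boldsymbol A_n|$ equals its weight times $|1-\xi(u,v)|$. Let $\delta(Z)$ be the sum of $|1-\xi|$ over the arcs of $Z$. Proposition 2 gives

$$\sum_Zf_Z\,\delta(Z)\le\sum_{u,v}f(u,v)\,|1-\xi(u,v)|\le6T\Delta S. \tag{15}$$

By (13)–(15), the cycles with $\delta(Z)>1/2$ contribute at most $12T\Delta SS'\le C\rho^K$.

Now let $\delta(Z)\le1/2$. Write the arcs of $Z$ as $(k_{i-1},k_i)$ for $i=1,\dots,\ell$, with cyclic indices, selected pairs $(a_i,b_i)$ and ratios $\xi_i$. All $\xi_i$ lie in $[1/2,3/2]$. Thus all $a_i$ are positive, and

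$$\sum_i|\log\xi_i|\le2\delta(Z)\le1,\qquad\prod_i\xi_i=\prod_i\frac{a_i}{b_i}. \tag{16}$$

Call such a cycle *balanced* if this product is one, and *unbalanced* otherwise.

*Step 4: Unbalanced cycles.* If there are any, let $\ell$ be the largest length among them. By (12) and (16), each has $2\delta(Z)\ge(\ell+1)^{-\kappa}$. By (14) and (15), together they contribute at most $C(\ell+1)^\kappa SS'$.

A long cycle of this kind also compresses the prices. Any two of its $\ell$ users are at most $\ell/2$ arcs apart in one of the two directions. By (16), their prices differ by a factor of at most $3\rho^{\ell/2}$. In the sorted list, these users span at least $\ell-1$ of the $K-1$ consecutive ratios, and each remaining ratio is at most $\rho$. Therefore

$$\frac{\pi_1}{\pi_K}\le3\rho^{\ell/2}\rho^{K-\ell},$$

and (13) improves to $SS'\le C\rho^{K-\ell/4}$. Since $(\ell+1)^\kappa\rho^{-\ell/4}$ is bounded in $\ell$, the unbalanced cycles contribute at most $C\rho^K$.

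*Step 5: Balanced cycles.* Let $Z$ be balanced of length $\ell$. The ratios $a_{i+1}/b_i$ have product one, so there is an exchange vector $\boldsymbol h$ with $b_ih_i=a_{i+1}h_{i+1}$ for all $i$.

Suppose that every arc $i$ of $Z$ carried at least $h_i$ changes with its selected pair. Taking $h_i$ of them on each arc would give a subset of $F$ with sum zero, contrary to (8). Hence some arc $i$ carries fewer. Writing $\psi_j=\pi_{k_j}b_jh_j$, we get

$$f_Z\le f(k_{i-1},k_i)\le T\psi_i.$$

Since $\psi_j=\xi_{j+1}\psi_{j+1}$, (16) implies $\psi_i\le3\psi_j$ for all $j$. It follows that $f_Z/\pi_{k_j}\le3T\Delta h_j$. By Proposition 3, the contribution of $Z$ is at most $3T\Delta\sum_jh_j\le C\theta^\ell$.

By Proposition 4 and $\theta>1$, all balanced cycles together contribute at most

$$C\sum_{t\ge0}(t+1)^2\theta^{K-t}\le C\theta^K.$$

Adding the contributions gives $|F|\le C(\rho^K+\theta^K)\le C\beta^K$. ■

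### C. Sum Power Minimization: Lower Bound

In the following instances, all rates and powers that are not mentioned are zero. Zero powers can be replaced by sufficiently small positive ones, with an arbitrarily small effect on the gap.

*Proof of the lower bounds in 2) and 3):* Let $K\ge2$.

*A chain.* Put $a=\min\mathcal R$, $n_1=1$ and $n_k=\lceil\rho n_{k-1}\rceil$. For $k=1,\dots,K$, create a class of $n_k$ subcarriers. Class $1$ offers rate $\Delta$ to user $1$, and class $k\ge2$ offers rate $a$ to user $k$. Each class $k<K$ alternatively offers rate $\Delta$ to user $k+1$. Using a subcarrier of class $K$ costs power one. The demands are $r_1=a$ and $r_k=\Delta n_{k-1}$ for $k\ge2$.

Let $t_k\in[0,n_k]$ be the amount of class $k$ given to user $k$. The demands can be met exactly when $t_1\ge1/\rho$ and $t_k\ge\rho t_{k-1}$ for $k\ge2$. The binary choice $t_k=n_k$ is feasible. Every feasible binary allocation has $t_1=1$, and thus power at least $\rho^{K-1}$. The relaxation admits $t_k=\rho^{k-2}$. The gap is therefore at least $(\rho-1)\rho^{K-2}$. Since $n_k\le\rho^k/(\rho-1)$, there are at most $C\rho^K$ subcarriers.

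*A ring.* Take an exchange vector of length $K$ with $h_1\ge c\,\theta^K$. Choose $a_i,b_i\in\mathcal R$ with $b_ih_i=a_{i+1}h_{i+1}$, where indices are taken modulo $K$. Put $n_1=h_1-1$ and $n_i=h_i$ for $i\ge2$. Class $i$ consists of $n_i$ subcarriers. Each offers rate $b_i$ to user $i$ at power one, or rate $a_i$ to user $i-1$ at power zero. The demands are $r_i=b_in_i$, so giving each class $i$ to user $i$ is feasible.

As $\prod a_i=\prod b_i$, there are positive weights with $\omega_{i-1}a_i=\omega_ib_i$. Every allocation satisfies

$$\sum_i\omega_iR_i\le\sum_i\omega_ib_in_i=\sum_i\omega_ir_i.$$

A feasible allocation therefore uses all subcarriers fully and meets all demands with equality. If it gives an amount $t_i$ of class $i$ to user $i-1$, then $b_it_i=a_{i+1}t_{i+1}$. Hence $\boldsymbol t=\lambda\boldsymbol h$ with $0\le\lambda\le1-1/h_1$.

For a binary allocation, $\lambda$ is an integer, so $\lambda=0$. The relaxation admits $\lambda=1-1/h_1$ and saves the power $\lambda\sum_ih_i\ge h_1-1$. By Proposition 3, there are at most $C\theta^K$ subcarriers.

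*All values of $N$.* The gap of the chain is bounded away from zero, which covers the case $h_1=1$. So, for every $K'\ge2$, one of the two constructions has $K'$ users, gap at least $c\beta^{K'}$, and at most $C_0\beta^{K'}$ subcarriers, where $C_0$ depends only on $\mathcal R$.

Given $K$ and $N$, choose the largest $K'\in\{2,\dots,K\}$ with $C_0\beta^{K'}\le N$. Add users without demand and subcarriers without rate. The resulting gap is at least $c\min\{N,\beta^K\}$. If there is no such $K'$, then $\min\{N,\beta^K\}\le C$. In that case, one user demanding half the rate of one subcarrier of power one gives the gap $1/2$. This proves 2).

*Irrational ratios.* Let $a<b$ be rates with $a/b$ irrational, and let $n=\lfloor N/2\rfloor$. Create $n$ subcarriers of rate $a$ and $n$ of rate $b$, all available to users $1$ and $2$. Only user $2$ pays power, namely one for each subcarrier of rate $a$. The demands are $r_1=nb$ and $r_2=na$.

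The demands sum to the total capacity, so both must be met with equality. By irrationality, the only feasible binary allocation gives all subcarriers of rate $a$ to user $2$ and all others to user $1$. Its power is $n$. In the relaxation, user $2$ takes an amount $na/b$ of the subcarriers of rate $b$, and user $1$ takes everything else, at power zero. This proves 3). ■

These instances rely on users being unable to reach their top rate on some subcarriers. Without this obstacle, a bound linear in $K$ holds for integer rates, whether or not a feasible rounding exists.

**Proposition 6.** *Let all rates be integers of at most $\Delta$, and let every user $k$ be able to obtain $\bar r_k>0$ on every subcarrier. If the SPMP has a feasible binary allocation, then one with power at most $p^*+K(2\Delta+1)p_{\max}$ can be computed in polynomial time.*

*Proof:* Put $n_k=\lceil r_k/\bar r_k\rceil$. Feasibility implies $\sum_kn_k\le N$. By (7), user $k$ holds at least $n_k-1$ subcarriers in $\hat{\boldsymbol x}$. While some user $k$ holds fewer than $n_k$, there is an idle subcarrier or a user $j$ holding more than $n_j$. Transfer such a subcarrier to $k$. At most $K$ transfers are needed.

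The rate deficits, each rounded up to an integer, initially sum to at most $K\Delta$. After the transfers, they sum to at most $2K\Delta$. Any user with a deficit now holds a subcarrier below its top rate. Raising it to the top rate reduces the sum by at least one. In total, at most $K(2\Delta+1)$ changes are made, each costing at most $p_{\max}$. ■

### Practical Comments

1) For a fixed table of at least two integer rates, the worst-case SPMP gap per subcarrier tends to zero exactly when $\log_\beta N-K\to\infty$. A guarantee that covers all channels therefore permits only logarithmically many users. Under the assumptions of Proposition 6, with $\Delta$ fixed, $K=o(N)$ suffices.

2) For the MMFP, the worst-case gap is $(2-1/K)r_{\max}$ with one power budget per user. It is $2r_{\max}$ if a total power budget is added, and $(2-1/J)r_{\max}$ if the users are instead divided among $J$ transmitters with one budget each. With $L\ge1$ budgets common to all users, it is $Lr_{\max}$, for the SRMP as well.

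## V. Conclusions

We determined the worst-case integrality gap of sum power minimization without assuming a feasible rounding. For a fixed table of at least two integer rates, it has order $\min\{N,\beta^K\}p_{\max}$. Chains and rings of users account for this gap up to a constant factor. For max-min fairness, we obtained the exact worst-case gap for every budget pattern.

Two questions remain open. The constants in the sum power bound depend on the table, partly through Baker's theorem, and we have not determined this dependence. In addition, outside the setting of Proposition 6, our proof bounds the length of a shortest repair but gives no efficient way to find one.
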